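# The Approximation Limit of Correlation Tensor Decomposition for Nonrectangular Regions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Correlation tensor decomposition fits the off-diagonal pixel correlations of an $L\times L$ image by $R$ terms of the form $a\circ b\circ a\circ b$. Its guarantees assume that this model is correct, as it is for independent rectangular regions. We determine how far they extend to other shapes. For an equicorrelated region, we find the closest decomposable tensor in closed form. Its relative squared error is $\frac23(1-\kappa)$, where $\kappa$ is the probability that two random pixels of the region span a rectangle with all four corners in the region. If the region occupies a fixed fraction of the image, no fit of rank $R=o(L^2)$ does asymptotically better, and this restriction on $R$ is sharp. For every fixed convex region other than an axis-parallel rectangle, the best relative squared error exceeds the limit by order $(\log R)^4/R$, for large $L$ and $2\le R\le L^{2/3}$. We also give examples in which near-optimal least-squares fits have arbitrarily large latent features on uncorrelated background. Finally, the decomposable tensors capture more than $1/(\nu+2)$ of the energy of any $\nu$-factor pattern. This constant is sharp for signed loadings, and no positive constant exists for voxel data.

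**KEYWORDS:** Lower bound; Model misspecification; Separable cone; Spatial correlation; Tensor decomposition

## 1. Introduction

In multimodal imaging, a structure can be faint in every single image and still be visible through the correlation of its pixels. Deng, Tang, and Qu (2021), hereafter DTQ, used this observation to detect tumor-associated microvesicles. They arranged the pixel correlations in a fourth-order tensor, fitted its off-diagonal entries by a semi-symmetric decomposition, and classified subjects by a feature map built from the fitted factors. Their error bound decreases with the number of modalities and, unless the correlation is very strong, with the image size.

That bound assumes that the true tensor has such a decomposition. A rectangular correlated block satisfies the assumption, but a round cluster does not. DTQ suggested that a low-rank approximation still captures the main signal for other shapes, and supported this with simulated clusters. The suggestion is plausible because the indicator of a smooth region is close to a low-rank matrix. However, the terms of a semi-symmetric decomposition correspond to *independent* factors. Adding terms therefore does not assemble a correlated region from rectangles.

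This article quantifies the resulting error. We prove four results.

1. For a one-factor pattern, the closest decomposable tensor is an explicit Gaussian fourth-moment tensor. Leaving the diagonal free lowers the squared error by at most $300\sqrt R\,L^3$, whereas a region of fixed shape has energy of order $L^4$.
2. For a fixed convex region that is not an axis-parallel rectangle, the limit is approached at the exact rate $(\log R)^4/R$, for large $L$ and $2\le R\le L^{2/3}$.
3. As the image size and the number of modalities grow, near-optimal least-squares fits create features on the background. We prove this for two bars at rank three and for a disc at every large fixed rank.
4. The worst captured fraction of energy is $1/(\nu+2)$ for $\nu$ factors with signed loadings. For one signed factor on a $k\times k\times k$ voxel grid, it has order $1/k$.

Related statistical theory, including Han and Zhang (2023) and Ouyang and Yuan (2023), assumes rank-one loadings and so has no approximation error. The closest work on misspecification is Song and Hero (2023). They identified sums of Kronecker products of covariances with separable quantum states, and showed that separability typically fails and that best separable approximation is NP-hard in general.

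In quantum information, the closest separable state in Frobenius norm is known for maximally entangled states (Pittenger and Rubin 2002) and for pure states of Schmidt rank two (Pandya 2023). Verstraete, Dehaene, and De Moor (2002) gave general lower bounds through partial transposition. Those results concern complex matrices of unit trace. Our problem is real and has no trace constraint, which permits one formula for all loading matrices. Its construction uses the square-root scaling that Vidal and Tarrach (1999) used for the robustness of entanglement. The main difficulties here are the limited rank and the unpenalized diagonal, which those works do not treat.

Section 2 sets up the problem and Section 3 constructs the approximation. Section 4 states the lower bounds and their consequences, and Section 5 discusses their scope. The Supplementary Materials at the end contain the proofs.

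## 2. Notation and Background

We view a tensor $\mathcal C=(c_{pqst})$ as an $L^2\times L^2$ matrix with row index $(p,q)$ and column index $(s,t)$. It therefore acts on $L\times L$ matrices. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\rm op}$. We call the squared norm the *energy*. The diagonal and off-diagonal parts are $\mathcal C_{\rm diag}$ and $\mathcal C_{\rm off}$. For matrices $S,G,H$, define

$$[S]_{pqst}=S_{pq}S_{st},\qquad (G\otimes H)_{pqst}=G_{ps}H_{qt},\qquad (\mathcal C^\Gamma)_{pqst}=c_{ptsq}.$$

The partial transpose $\Gamma$ is an isometric involution that fixes each diagonal entry.

Since $a\circ b\circ a\circ b=[ab^T]$, the decompositions of DTQ form the sets

$$\mathcal K_R=\Big\{\sum_{r=1}^R[a_rb_r^T]:a_r,b_r\in\mathbb R^L\Big\},\qquad \mathcal K=\bigcup_R\mathcal K_R .$$

Each member of $\mathcal K_R$ is positive semidefinite, is $\Gamma$-invariant, and has matrix rank at most $R$. The trace bounds every summand, so $\mathcal K_R$ is closed. By Carathéodory's theorem, $\mathcal K$ is a closed convex cone.

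Except in Section 4.4, the image $X$ has centered pixels of unit variance and follows a one-factor pattern:

$$\operatorname{corr}(X_{pq},X_{st})=S_{pq}S_{st}\quad\text{for }(p,q)\ne(s,t),\qquad 0\ne S\in[-1,1]^{L\times L}. \tag{1}$$

For a region with common correlation $\rho$, the matrix $S$ is $\sqrt\rho$ times its indicator. The clustered signal in Simulation 2 of DTQ has this form. Put

$$\mathcal T=[S],\qquad \ell(\mathcal C)=\|(\mathcal T-\mathcal C)_{\rm off}\|^2,\qquad E_R=\inf_{\mathcal C\in\mathcal K_R}\ell(\mathcal C).$$

The squared distance used by DTQ is $\ell/(L^4-L^2)$. Thus $E_R$ bounds the loss of every estimator in their parameter space, for every penalty and sample size.

Let $k$ be the rank of $S$, and let $S=U\Lambda V^T=\sum_{j\le k}\sigma_ju_jv_j^T$ be its singular value decomposition, in decreasing order. Set $\sigma_j=0$ for $j>k$, and define

$$G=U\Lambda U^T,\quad H=V\Lambda V^T,\quad \mathcal W=G\otimes H,\quad \tau(h)=\sum_{j>h}\sigma_j^2,\quad \kappa=\frac{\sum_j\sigma_j^4}{\|S\|^4}.$$

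## 3. Methodology

### 3.1. The Closest Decomposable Tensor

Define

$$\mathcal C^*=\tfrac13(\mathcal W+\mathcal T+\mathcal T^\Gamma),\qquad \mathcal N=\mathcal W-\mathcal T^\Gamma,\qquad E^*=\tfrac23(1-\kappa)\|\mathcal T\|^2.$$

**Proposition 1.** *We have $\mathcal C^*\in\mathcal K$, $\mathcal N\succeq0$ and $\langle\mathcal N,\mathcal C^*\rangle=0$. Every $\Gamma$-invariant tensor $\mathcal Y$ satisfies*

$$\|\mathcal T-\mathcal Y\|^2=E^*+\|\mathcal Y-\mathcal C^*\|^2+\tfrac23\langle\mathcal N,\mathcal Y\rangle. \tag{2}$$

*Hence $\mathcal C^*$ is the unique closest point to $\mathcal T$ in $\mathcal K$, and $\|\mathcal C^*\|^2=\frac13(1+2\kappa)\|\mathcal T\|^2$.*

The cone therefore captures more than one third of the energy of every one-factor pattern. It captures all of it only when $S$ has rank one.

For a region, $\kappa$ has a geometric meaning. Draw two pixels $(p,q)$ and $(s,t)$ independently and uniformly from the region. Since $\sum_j\sigma_j^4=\sum S_{pq}S_{st}S_{pt}S_{sq}$, the number $\kappa$ is the probability that $(p,t)$ and $(s,q)$ also lie in the region.

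Table 1 lists its limits as $L\to\infty$. For instance, the unit disc gives $\pi^{-2}\iint_{[-1,1]^2}4\{1-\max(x^2,x'^2)\}\,dx\,dx'=8/\pi^2$.

**Table 1.** Limiting relative squared error. Separate pieces share one factor but no rows or columns.

| Region | $\kappa$ | $\frac23(1-\kappa)$ |
|---|---|---|
| Axis-parallel rectangle | $1$ | $0$ |
| Disc | $8/\pi^2$ | $0.126$ |
| Square rotated by $45^\circ$ | $2/3$ | $0.222$ |
| Two equal blocks | $1/2$ | $0.333$ |
| Four equal discs | $2/\pi^2$ | $0.532$ |

*An example.* Let $L=(n+1)\beta$ and $B=\{1,\dots,\beta\}$. Consider the two bars $(B\times B^c)\cup(B^c\times B)$, with common correlation $\rho$. The corner $B\times B$ is background. If $f$ and $f'$ are the unit vectors proportional to the indicators of $B$ and $B^c$, then

$$S=\beta\sqrt{n\rho}\,(ff'^T+f'f^T),\qquad G=H=\beta\sqrt{n\rho}\,(ff^T+f'f'^T).$$

Consequently,

$$c^*_{pqst}=n\rho/3\qquad\text{for all }p,q,s,t\in B. \tag{3}$$

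The best fit thus places a *ghost* in the empty corner, with $n/3$ times the strength of the true signal.

### 3.2. Decompositions of Finite Rank

The number of terms needed for $\mathcal C^*$ depends only on $k$. Let $R^*(k)$ be the least $R$ for which there are $z_1,\dots,z_R\in\mathbb R^k$ with

$$\sum_{r=1}^R\langle z_r,x\rangle^4=\|x\|^4\qquad\text{for all }x\in\mathbb R^k. \tag{4}$$

**Proposition 2.** *The tensor $\mathcal C^*$ belongs to $\mathcal K_R$ if and only if $R\ge R^*(k)$. Moreover, $k(k+1)/2\le R^*(k)\le4k^2+k$ and $R^*(2)=3$.*

Identity (4) and these bounds on its length are classical; see Reznick (1992). Pandey et al. (2018) proved an analogous link between separable decompositions and designs over the complex numbers.

For a curved region $k$ is large, so we approximate $\mathcal C^*$. Let $\mathcal C_R$ be a closest point to $\mathcal C^*$ in $\{\mathcal C\in\mathcal K_R:\langle\mathcal N,\mathcal C\rangle=0\}$, and put $\alpha_R=\|\mathcal C_R-\mathcal C^*\|$.

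**Proposition 3.** *We have $E_R\le\ell(\mathcal C_R)\le E^*+\alpha_R^2$. For every integer $h\ge1$,*

$$\alpha_R^2\le\tfrac43\|S\|^2\tau(h)+\frac{12}{R}(\sigma_1+\dots+\sigma_h)^4 .$$

The proof truncates $S$ and then samples $R$ Gaussian terms, following Maurey's method (Pisier 1981).

## 4. Theoretical Result

### 4.1. A Lower Bound for the Off-Diagonal Loss

Proposition 1 counts the diagonal, whereas $\ell$ does not. A fit could use very large diagonal entries to improve its other entries. The first theorem shows when this helps.

**Theorem 1.** *Assume (1).*

*(a) For every $R\ge1$ and every $\mathcal C\in\mathcal K_R$,*

$$\ell(\mathcal C)\ \ge\ \tfrac23(1-\kappa)\|\mathcal T\|^2+\tfrac12\|\mathcal C_{\rm off}-\mathcal C^*\|^2-300\sqrt R\,L^3 .$$

*(b) For every $R$, we have $E_R\ge\frac12(1-\kappa)\|\mathcal T\|^2$. Equality holds for $R\ge6L^2$.*

When $\|\mathcal T\|^2$ has order $L^4$, the remainder in (a) is negligible for all $R=o(L^2)$. Part (b) shows that this range is sharp: at $R=6L^2$ the constant $2/3$ has dropped to $1/2$.

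Zero rows and columns of $S$ do not affect $E_R$. For a small region, one can therefore apply the theorem to a square subimage containing it.

### 4.2. The Exact Rate for Convex Regions

Let $\Omega\subset[0,1]^2$ be compact and convex with nonempty interior. Set

$$S_{pq}=\sqrt\rho\;\mathbb 1\{(p/L,q/L)\in\Omega\},\qquad 0<\rho\le1. \tag{5}$$

**Theorem 2.** *Suppose that $\Omega$ is not an axis-parallel rectangle. There are positive constants $c_1,c_2,L_0$, depending only on $\Omega$, such that for $L\ge L_0$ and $2\le R\le L^{2/3}$,*

$$c_1\frac{(\log R)^4}{R}\ \le\ \frac{E_R}{\|\mathcal T\|^2}-\frac23(1-\kappa)\ \le\ c_2\frac{(\log R)^4}{R}.$$

*The upper bound holds for all $R\ge2$, and it also bounds $\alpha_R^2/\|\mathcal T\|^2$.*

Thus no choice of factors improves on random sampling by more than a constant in the excess error. The logarithm comes from the slanted boundary, which forces singular values of order $L/j$. The same harmonic sum appears in triangular truncation (Kwapień and Pełczyński 1970).

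The fourth power comes from positivity. A good fit must correlate every fine scale of the boundary with the coarsest scale. It must then correlate the fine scales with one another. This requires a trace of order $L^2(\log R)^2$ on a subspace where $\mathcal C^*$ has little energy, and only $R$ eigenvalues are available to carry that trace.

### 4.3. Consequences for Estimation and Classification

Suppose that we observe $M$ independent copies of $X$, with $\mathbb E X_{pq}^4\le\mu_4$ for all pixels. Let $\bar{\mathcal C}=M^{-1}\sum_m[X^{(m)}]$. Call $\hat{\mathcal C}\in\mathcal K_R$ an *$\eta$-fit* if

$$\|(\bar{\mathcal C}-\hat{\mathcal C})_{\rm off}\|^2\le\|(\bar{\mathcal C}-\mathcal C_R)_{\rm off}\|^2+\eta L^4 .$$

Any minimizer of criterion (8) in DTQ, with nonnegative penalty $\lambda J$, is an $\eta$-fit with $\eta=\lambda J(\mathcal C_R)$.

**Corollary 1.** *Under (1), every $\eta$-fit satisfies*

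$$\|\hat{\mathcal C}_{\rm off}-\mathcal C^*\|^2\le8\alpha_R^2+20\xi^2+4\eta L^4+1200\sqrt R\,L^3,$$

*where $\xi=\|(\bar{\mathcal C}-\mathcal T)_{\rm off}\|$ and $\mathbb E\xi^2\le\mu_4L^4/M$.*

When these terms are $o(L^4)$, the procedure estimates $\mathcal C^*$, including its ghosts. This affects the latent feature of DTQ,

$$\hat F_{pq}=\sum_r|\hat a_{rp}\hat b_{rq}|.$$

Their classifier flags a subject when the average of $\hat F_{pq}^2$ over some $\beta\times\beta$ window exceeds a threshold $\delta\le1$. For a single block with correlation $\rho$, the rank-one decomposition has $F_{pq}^2=\rho$ on the block and zero elsewhere.

**Theorem 3.** *Fix $\rho$ and $\mu_4$, and let $L,M\to\infty$ and $\eta\to0$. Let $\hat F$ come from any $R$-term decomposition of an $\eta$-fit.*

*(a) Consider the two bars of Section 3.1, with $n$ fixed and $3\le R=o(L^2)$. The average of $\hat F_{pq}^2$ over the empty corner is at least $n\rho/3-o_P(1)$.*

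*(b) Let $\Omega$ in (5) be a disc, and let $I\times I'$ be any rectangle of positive area in its bounding square. There are $c,R_0>0$, depending only on $\Omega,I,I'$, with the following property. For each fixed $R\ge R_0$, with probability tending to one, the average of $\hat F_{pq}^2$ over $(p/L,q/L)\in I\times I'$ is at least $c\rho(\log R)^2$.*

In (a), take $\rho$ as small as desired and $n>3/\rho$. With probability tending to one, the classifier then flags the subject at every admissible threshold, because of a window that contains only background. In (b), the window may be disjoint from the disc, and the lower bound on its spurious feature grows with the rank.

### 4.4. Several Factors and Voxel Data

For a nonzero positive semidefinite tensor $\mathcal T$, define the captured fraction

$$\theta(\mathcal T)=1-\min_{\mathcal C\in\mathcal K}\frac{\|\mathcal T-\mathcal C\|^2}{\|\mathcal T\|^2}=\max_{0\ne\mathcal C\in\mathcal K}\frac{\langle\mathcal T,\mathcal C\rangle^2}{\|\mathcal T\|^2\|\mathcal C\|^2}.$$

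DTQ proposed voxel data as a future extension. In that setting $S$ is a third-order array, $[S]=S\circ S$, and $\mathcal K$ is generated by the tensors $[a\circ b\circ c]$.

**Theorem 4.**

*(a) If $\mathcal T=\sum_{j=1}^\nu[S_j]\neq0$ for real matrices $S_j$, then $\theta(\mathcal T)>1/(\nu+2)$. For each $\nu$, the infimum over all such tensors and image sizes equals $1/(\nu+2)$.*

*(b) On a $k\times k\times k$ grid, every $S\ne0$ has $\theta([S])\ge1/(3k)$. There are arrays of signs with $\theta([S])=O(1/k)$, and indicators of regions with $\theta([S])=O(k^{-1/2})$.*

*(c) Fix a pattern $\mathcal T$ from (a) or (b). Enlarge its pixels or voxels into equal blocks to obtain $\mathcal T_L$ on a grid of side $L$. There is $R_1$ such that the best off-diagonal loss satisfies $E_R/\|\mathcal T_L\|^2\to1-\theta(\mathcal T)$ as $L\to\infty$, whenever $R_1\le R=o(L)$.*

## 5. Discussion

The robustness suggested by DTQ holds in a precise but limited sense. In two dimensions, a decomposition of sufficient rank captures more than a third of any single correlated region. For a fixed convex shape other than an axis-parallel rectangle, however, no number of modalities, resolution or rank makes the estimator consistent. The guarantee of one third also fails in three dimensions.

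These findings are compatible with the theorems of DTQ, which assume a correct model. They are also compatible with good accuracy in deciding whether a region is present, since ghosts arise from real signal. They matter when the feature map is read as a measure of location or strength. Replacing $a_rb_r^T$ by loading matrices of higher rank would remove the approximation limit.

Theorem 3 concerns fits that nearly minimize the criterion, and does not cover other limit points of an alternating algorithm. We have not determined the constant in Theorem 2, the exact excess for $R>L^{2/3}$, or the transition at $R\asymp L^2$.

## Supplementary Materials

### S.1. Proofs of the Propositions

*Proof of Proposition 1.* Let $g\sim N(0,\Lambda)$, $a=Ug$ and $b=Vg$. Then $\mathbb Eaa^T=G$, $\mathbb Ebb^T=H$ and $\mathbb Eab^T=S$. The Gaussian fourth-moment formula gives

$$\mathbb E\,a_pb_qa_sb_t=G_{ps}H_{qt}+S_{pq}S_{st}+S_{pt}S_{sq}=3c^*_{pqst}. \tag{6}$$

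Hence $\mathcal C^*\in\mathcal K$.

For a matrix $Z$, we have $\mathcal WZ=GZH$ and $\mathcal T^\Gamma Z=SZ^TS$. Writing $z=U^TZV$, we obtain

$$\langle Z,(\mathcal W\pm\mathcal T^\Gamma)Z\rangle=\tfrac12\sum_{i,j}\sigma_i\sigma_j(z_{ij}\pm z_{ji})^2\ge0. \tag{7}$$

In particular, $\mathcal N\succeq0$.

Each of $\mathcal W,\mathcal T,\mathcal T^\Gamma$ has squared norm $\|S\|^4$, and any two of them have inner product $\sum_j\sigma_j^4$. This gives $\langle\mathcal N,\mathcal C^*\rangle=0$, the stated value of $\|\mathcal C^*\|^2$, and $\|\mathcal T-\mathcal C^*\|^2=E^*$.

If $\mathcal Y$ is $\Gamma$-invariant, then $\langle\mathcal T,\mathcal Y\rangle=\langle\mathcal T^\Gamma,\mathcal Y\rangle$, so $\langle\mathcal C^*-\mathcal T,\mathcal Y\rangle=\frac13\langle\mathcal N,\mathcal Y\rangle$. This also applies to $\mathcal C^*$. Expanding $\|(\mathcal C^*-\mathcal T)+(\mathcal Y-\mathcal C^*)\|^2$ proves (2). ∎

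*Proof of Proposition 2.* Suppose $\mathcal C^*=\sum_r[a_rb_r^T]$ with nonzero terms. Each $a_rb_r^T$ lies in the range of $\mathcal C^*$, so $a_r=Ux_r$ and $b_r=Vy_r$. Since $\langle\mathcal N,\mathcal C^*\rangle=0$, equation (7) shows that $x_ry_r^T$ is symmetric. Thus $x_r$ and $y_r$ are parallel.

After rescaling and changing signs, we may write $x_r=y_r=\Lambda^{1/2}z_r$. By (6), the decomposition now says that $\sum_rz_r^{\circ4}=\frac13\mathbb Ez^{\circ4}$ for $z\sim N(0,I_k)$. This is equivalent to (4). Conversely, any solution of (4) yields a decomposition by the same formulas.

By (7), $\mathcal W+\mathcal T^\Gamma$ has matrix rank $k(k+1)/2$, which gives the lower bound. For the upper bound, there is a vector $\varepsilon$ of $k$ four-wise independent uniform signs on a sample space with at most $4k^2$ points (Alon, Babai, and Itai 1986). It satisfies

$$\|x\|^4=\tfrac13\mathbb E\langle\varepsilon,x\rangle^4+\tfrac23\sum_jx_j^4 .$$

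For $k=2$, take $z_r=(8/9)^{1/4}(\cos\frac{r\pi}3,\sin\frac{r\pi}3)$ with $r=1,2,3$. ∎

*Proof of Proposition 3.* The first claim follows from (2).

Let $S_h$ be the truncation of $S$ to its first $h$ singular values, and let $\mathcal C^*_h$ be the tensor that Proposition 1 assigns to it. This is the compression of $\mathcal C^*$ to the span of the matrices $u_iv_j^T$ with $i,j\le h$. Therefore

$$\|\mathcal C^*-\mathcal C_h^*\|^2=\tfrac13(\|S\|^4-\|S_h\|^4)+\tfrac23\sum_{j>h}\sigma_j^4\le\tfrac43\|S\|^2\tau(h).$$

Draw $R$ independent pairs $(a_r,b_r)$ as in (6), with $S_h$ in place of $S$. Put $\mathcal C=(3R)^{-1}\sum_r[a_rb_r^T]$. Equation (7) gives $\langle\mathcal N,\mathcal C\rangle=0$. The mean of $\mathcal C$ is $\mathcal C_h^*$, and Minkowski's inequality gives

$$\mathbb E\|\mathcal C-\mathcal C_h^*\|^2\le\frac{\mathbb E\|g\|^8}{9R}\le\frac{105}{9R}(\sigma_1+\dots+\sigma_h)^4.$$

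Adding the squared bias and the variance shows that some realization satisfies the claimed bound. ∎

### S.2. Proof of Theorem 1

The next lemma shows that a low-rank fit has few large diagonal entries. It uses the trace and rank inequality familiar from Welch (1974).

**Lemma 1.** *Let $\mathcal C\succeq0$ have matrix rank at most $R$, and let $m\ge2R$. Let $P$ be the coordinate projection that deletes the $m$ pixels with the largest diagonal entries. Then $\mathcal D=P\mathcal C_{\rm diag}P$ satisfies*

$$\|\mathcal D\|_{\rm op}\le\frac{\sqrt{2R}}m\|\mathcal C_{\rm off}\|,\qquad\|\mathcal D\|^2\le\frac{2R}m\|\mathcal C_{\rm off}\|^2 .$$

*Proof.* Let $d_1\ge d_2\ge\cdots$ be the diagonal entries, and take $j\ge2R$ with $d_j>0$. Rescale the principal submatrix of the first $j$ pixels to have unit diagonal. It has trace $j$ and rank at most $R$, so its energy is at least $j^2/R$. Its off-diagonal energy is then at least $j^2/R-j\ge j^2/(2R)$.

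Undoing the scaling gives $d_j^2\le2R\|\mathcal C_{\rm off}\|^2/j^2$. Take the maximum and the sum over $j>m$. ∎

Because $|S_{pq}|\le1$, every row of $\mathcal T$ has norm at most $L$. Row $(p,q)$ of $\mathcal W$ and of $\mathcal T^\Gamma$ has squared norm $(SS^T)_{pp}(S^TS)_{qq}\le L^2$. Hence any $P$ that deletes $m$ pixels satisfies

$$\|\mathcal C^*-P\mathcal C^*P\|\le\sqrt{2m}\,L,\qquad\|\mathcal N-P\mathcal NP\|\le2\sqrt{2m}\,L. \tag{8}$$

*Proof of part (a).* Write $\mathcal Y=\mathcal C_{\rm off}$ and $e=\|\mathcal Y-\mathcal C^*\|$. The tensor $\mathcal Y$ is $\Gamma$-invariant, and $\ell(\mathcal C)\ge\|\mathcal T-\mathcal Y\|^2-L^2$.

First suppose $\sqrt R>L/128$. Since $e^2\le2\|\mathcal T-\mathcal Y\|^2+2E^*$ and $E^*\le\frac23L^4$,

$$\ell(\mathcal C)\ge E^*+\tfrac12e^2-\tfrac73L^4\ge E^*+\tfrac12e^2-300\sqrt R\,L^3.$$

Now suppose $\sqrt R\le L/128$. Apply Lemma 1 with $m=\lceil\sqrt R\,L\rceil$. Put $\mu=\sqrt{2m}\,L$, so that $\mu^2\le4\sqrt R\,L^3$. Decompose

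$$\mathcal Y=P\mathcal CP-\mathcal D+(\mathcal Y-P\mathcal YP).$$

We pair each term with $\mathcal N$.

- The first term gives $\langle\mathcal N,P\mathcal CP\rangle\ge0$.
- Entrywise, $0\le\mathcal N_{\rm diag}\le3\mathcal C^*_{\rm diag}$. Also $\|\mathcal C^*_{\rm diag}\|\le e$, because $\mathcal Y$ has zero diagonal. Thus $\langle\mathcal N,\mathcal D\rangle\le3e\|\mathcal D\|$.
- By (8), $|\langle\mathcal N,\mathcal Y-P\mathcal YP\rangle|=|\langle\mathcal N-P\mathcal NP,\mathcal Y-P\mathcal YP\rangle|\le2\mu(e+\mu)$.

Together these give

$$\tfrac23\langle\mathcal N,\mathcal Y\rangle\ge-2e\|\mathcal D\|-\tfrac43\mu(e+\mu)\ge-\tfrac14e^2-8\|\mathcal D\|^2-5\mu^2 .$$

Since $\|\mathcal Y\|\le e+L^2$, Lemma 1 yields

$$8\|\mathcal D\|^2\le\frac{32\sqrt R}{L}(e^2+L^4)\le\tfrac14e^2+32\sqrt R\,L^3.$$

Substitution in (2) gives $\ell(\mathcal C)\ge E^*+\frac12e^2-53\sqrt R\,L^3$. ∎

*Proof of part (b).* Put $\mathcal T_\pm=(\mathcal T\pm\mathcal T^\Gamma)/2$. The tensor $\mathcal T_-$ has zero diagonal and is orthogonal to all $\Gamma$-invariant tensors. For $\mathcal C\in\mathcal K$ it follows that

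$$\ell(\mathcal C)=\|\mathcal T_-\|^2+\|(\mathcal T_+-\mathcal C)_{\rm off}\|^2,\qquad\|\mathcal T_-\|^2=\tfrac12(1-\kappa)\|\mathcal T\|^2 .$$

Complete $(u_i)$ and $(v_j)$ to orthonormal bases, and let $\mathcal I$ be the identity. Then

$$\mathcal T_++\tfrac12\sigma_1^2\mathcal I=\tfrac32\mathcal C^*+\tfrac12\sum_{i,j\le L}(\sigma_1^2-\sigma_i\sigma_j)[u_iv_j^T].$$

By Proposition 2, the right side has a decomposition with at most $5L^2+L\le6L^2$ terms. It agrees with $\mathcal T_+$ off the diagonal. ∎

### S.3. Proof of Theorem 2

The statement is invariant under scaling, so take $\rho=1$. Constants in $\lesssim$ and $\gtrsim$ depend only on $\Omega$. For large $L$ we have $\|\mathcal T\|^2\asymp L^4$.

The $n\times n$ triangular matrix of ones has singular values

$$\Big\{2\sin\frac{(2j-1)\pi}{4n+2}\Big\}^{-1}\ge\frac n{\pi j},\qquad 1\le j\le n. \tag{9}$$

We also use the fact that passing to a submatrix cannot increase any singular value.

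**Lemma 2.**

*(i) For all $h,j\ge1$, we have $\tau(h)\le4L^2/h$ and $\sigma_j\le5L/j$.*

*(ii) There is $\gamma\in(0,1]$ such that, for large $L$, the matrix $S$ contains a triangular matrix of ones of order at least $\gamma L$, up to reordering rows and columns.*

*(iii) If $\Omega$ is a disc, the rows in (ii) can be chosen with $p/L$ in any given subinterval of its projection. The constant $\gamma$ then depends on that interval.*

*Proof.* (i) Assume $h<L$, since otherwise $\tau(h)=0$. Split the rows into at most $h$ consecutive bands of height at most $2L/h$. Replace each row by the first row of its band. The result has rank at most $h$. By convexity, each column changes in at most two bands, so $\tau(h)\le4L^2/h$.

For $j\ge2$, the inequality $\lceil j/2\rceil\sigma_j^2\le\tau(\lfloor j/2\rfloor)$ gives $\sigma_j\le5L/j$. Also $\sigma_1\le L$.

(ii) Over the interior of its projection on the first axis, $\Omega$ is described by $f_-(x)\le y\le f_+(x)$. Here $f_+$ is concave, $f_-$ is convex, and $f_-<f_+$. They are not both constant. Suppose that $f_+$ is nonconstant, the other case being symmetric.

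By concavity, there are a compact interval $I_0$ of positive length and $s>0$ such that $|f_+(x)-f_+(x')|\ge s|x-x'|$ on $I_0$. Shrink $I_0$ until $\min_{I_0}f_+>\max_{I_0}f_-$.

Choose rows $p_i$ with $p_i/L\in I_0$, spaced $\lceil1/s\rceil$ apart. Their number has order $L$. The columns $q_i=\lfloor Lf_+(p_i/L)\rfloor$ are distinct. For large $L$, we have $S_{p_iq_j}=1$ exactly when $q_j\le q_i$.

(iii) For a disc, $f_+$ is nonconstant on every subinterval, so $I_0$ can be chosen inside the given one. ∎

*Upper bound.* Apply Proposition 3 with $h=R$. Lemma 2(i) gives $\alpha_R^2\lesssim L^4(\log R)^4/R$.

*Lower bound.* Let $R_0$ be a large constant and suppose $R_0\le R\le L^{2/3}$. Fix $\mathcal C=\sum_r[a_rb_r^T]\in\mathcal K_R$ and put $e=\|\mathcal C_{\rm off}-\mathcal C^*\|$. We claim that

$$e\gtrsim L^2(\log R)^2/\sqrt R. \tag{10}$$

We may assume $e\le L^2(\log R)^2/\sqrt R$, which implies $\|\mathcal C_{\rm off}\|\lesssim L^2$.

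*Step 1: remove the large diagonal entries.* Apply Lemma 1 with $m=\lfloor\gamma L/2\rfloor$, which is at least $2R$ for large $L$. Write

$$\mathcal C'=P\mathcal CP=\mathcal C^*+\mathcal Z+\mathcal D,\qquad\mathcal Z=P\mathcal C_{\rm off}P-\mathcal C^* .$$

By (8), Lemma 1 and $R^{3/2}\le L$,

$$\|\mathcal Z\|\le e+L^{3/2}\le e+L^2/\sqrt R,\qquad\|\mathcal D\|_{\rm op}\lesssim\sqrt R\,L\le L^2/R. \tag{11}$$

*Step 2: construct a test matrix at fine scales.* Put $h_0=\lceil R^{1/2}\rceil$ and $h_1=\lceil R^{3/4}\rceil$. Call an image row *bad* if it contains a deleted pixel. Let $\Pi_1$ project onto the vectors that vanish on the bad rows and are orthogonal to $u_1,\dots,u_{h_0}$. Let $\Pi_2$ project onto the orthogonal complement of $v_1,\dots,v_{h_0}$.

Let $S'$ be $S$ with its bad rows set to zero. It retains a triangular submatrix of order at least $\gamma L/2$. The difference $S'-\Pi_1S$ has rank at most $h_0$. By (9),

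$$\sigma_j(\Pi_1S)\ge\sigma_{j+h_0}(S')\ge\frac{\gamma L}{2\pi(j+h_0)},\qquad j\le h_1 .$$

Let $x_j,y_j$ be the singular vectors of $\Pi_1S$, and set $\Phi=\sum_{j\le h_1}x_jy_j^T$. Each $y_j$ is proportional to $S^Tx_j$, and hence lies in the range of $\Pi_2$. Thus

$$\Phi=\Pi_1\Phi\Pi_2,\qquad\|\Phi\|_{\rm op}=1,\qquad\|\Phi\|\lesssim R^{3/8},\qquad\langle\Phi,S\rangle\gtrsim L\log R .$$

*Step 3: use positivity.* Let $\Psi=u_1v_1^T$. Then $\mathcal C^*\Psi=(\sigma_1S+2\sigma_1^2\Psi)/3$ and $\langle\Phi,\Psi\rangle=0$. Since $\gamma L/\pi\le\sigma_1\le L$,

$$\langle\Phi,\mathcal C^*\Psi\rangle\gtrsim L^2\log R,\qquad\langle\Psi,\mathcal C^*\Psi\rangle=\sigma_1^2\le L^2 .$$

By (11), replacing $\mathcal C^*$ with $\mathcal C'$ changes each quantity by $O\{L^2R^{-1/8}(\log R)^2\}$. This is negligible when $R_0$ is large. Since $\mathcal C'\succeq0$, the Cauchy–Schwarz inequality gives

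$$\langle\Phi,\mathcal C'\Phi\rangle\ge\frac{\langle\Phi,\mathcal C'\Psi\rangle^2}{\langle\Psi,\mathcal C'\Psi\rangle}\gtrsim L^2(\log R)^2. \tag{12}$$

*Step 4: use the product form and the rank.* Put $\Pi=\Pi_1\otimes\Pi_2$, so that $P\Pi=\Pi$. Then

$$\langle\Phi,\mathcal C'\Phi\rangle=\sum_r(a_r^T\Phi b_r)^2\le\sum_r\|\Pi_1a_r\|^2\|\Pi_2b_r\|^2=\operatorname{tr}(\Pi\mathcal C'\Pi).$$

The compressions of $\mathcal W$, $\mathcal T$ and $\mathcal T^\Gamma$ by $\Pi$ are, respectively,

$$\Pi_1G\Pi_1\otimes\Pi_2H\Pi_2,\qquad[\Pi_1S\Pi_2],\qquad[\Pi_1S\Pi_2]^\Gamma .$$

Each has norm at most $\tau(h_0)$. Hence $\|\Pi\mathcal C^*\Pi\|\le4L^2/\sqrt R$.

Let $Q$ project onto the range of $\Pi\mathcal C'\Pi$. It has rank at most $R$ and satisfies $Q=\Pi Q\Pi$. Using (11),

$$\operatorname{tr}(\Pi\mathcal C'\Pi)=\langle Q,\mathcal C'\rangle\le\sqrt R\,(\|\Pi\mathcal C^*\Pi\|+\|\mathcal Z\|)+R\|\mathcal D\|_{\rm op}\le\sqrt R\,e+O(L^2).$$

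Comparison with (12) proves (10) when $R_0$ is large.

Finally, $\sqrt R\,L^3\le L^4/R$. After enlarging $R_0$, Theorem 1(a) and (10) give $E_R-E^*\gtrsim L^4(\log R)^4/R$. For $2\le R<R_0$, use $E_R\ge E_{R_0}$ and take $L_0\ge R_0^{3/2}$. ∎

### S.4. Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1.* Each off-diagonal entry of $\bar{\mathcal C}$ is unbiased with variance at most $\mu_4/M$. This bounds $\mathbb E\xi^2$.

Put $\hat e=\|\hat{\mathcal C}_{\rm off}-\mathcal C^*\|$. Expanding the definition of an $\eta$-fit gives

$$\ell(\hat{\mathcal C})\le\ell(\mathcal C_R)+2\xi(\hat e+\alpha_R)+\eta L^4 .$$

Theorem 1(a) and Proposition 3 then imply

$$\tfrac12\hat e^2\le\alpha_R^2+2\xi(\hat e+\alpha_R)+\eta L^4+300\sqrt R\,L^3 .$$

Now use $2\xi\hat e\le\hat e^2/4+4\xi^2$ and $2\xi\alpha_R\le\alpha_R^2+\xi^2$. ∎

*Proof of Theorem 3.* Every decomposition satisfies $\hat F_{pq}^2\ge\hat c_{pqpq}$. It is therefore enough to bound the average diagonal entry in the window.

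(a) Here $k=2$, so $\alpha_R=0$ by Proposition 2. Corollary 1 gives $\hat e=o_P(L^2)=o_P(\beta^2)$. In a positive semidefinite matrix, the average diagonal entry is at least the average off-diagonal entry. By (3), the latter average over the corner is at least $n\rho/3-\hat e/\sqrt{\beta^4-\beta^2}$.

(b) Constants may now also depend on $I$ and $I'$. By Corollary 1 and Theorem 2, with probability tending to one, $\hat e\lesssim\rho L^2(\log R)^2/\sqrt R$. Work on this event and divide all tensors by $\rho$, so that $\rho=1$. Lemma 1 with $m=L$ and (8) give, for large $L$,

$$\|P\hat{\mathcal C}P-\mathcal C^*\|\lesssim L^2(\log R)^2/\sqrt R. \tag{13}$$

Put $h=\lceil R^{1/4}\rceil$. Set the rows of $S$ with $p/L\notin I$ to zero, and let $x_j,y_j$, $j\le h$, be the leading singular vectors of the result. Lemma 2(iii) and (9) give $\sum_jx_j^TSy_j\gtrsim L\log R$.

Since $(x^TSy)^2\le(x^TGx)(y^THy)$, we also have

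$$\Big(\sum_jx_j^TSy_j\Big)^2\le\Big(\sum_jx_j^TGx_j\Big)\Big(\sum_jy_j^THy_j\Big).$$

The last factor is at most $\sigma_1+\dots+\sigma_h\lesssim L\log R$. Thus the projection $\Pi_1=\sum_jx_jx_j^T$ satisfies $\operatorname{tr}(\Pi_1G)\gtrsim L\log R$. The same argument for columns gives a rank-$h$ projection $\Pi_2$, supported on $q/L\in I'$, with $\operatorname{tr}(\Pi_2H)\gtrsim L\log R$.

The projection $\Pi=\Pi_1\otimes\Pi_2$ is supported on the window, is $\Gamma$-invariant, and has $\|\Pi\|=h$. Moreover,

$$3\langle\Pi,\mathcal C^*\rangle=\operatorname{tr}(\Pi_1G)\operatorname{tr}(\Pi_2H)+2\|\Pi_1S\Pi_2\|^2\gtrsim L^2(\log R)^2.$$

By positivity, the sum of the diagonal entries of $\hat{\mathcal C}$ over the window is at least

$$\langle\Pi,P\hat{\mathcal C}P\rangle\ge\langle\Pi,\mathcal C^*\rangle-h\|P\hat{\mathcal C}P-\mathcal C^*\|.$$

By (13), this is $\gtrsim L^2(\log R)^2$ for large $R$. The window has at most $L^2$ pixels, which completes the proof. ∎

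### S.5. Proof of Theorem 4

*Part (a), lower bound.* By diagonalizing $\mathcal T$, we may take the $S_j$ mutually orthogonal. Normalize so that $\|\mathcal T\|^2=\sum_j\|S_j\|^4=1$. Let $\mathcal W_j=G_j\otimes H_j$ be the tensor associated with $S_j$, and now write $\mathcal W=\sum_j\mathcal W_j$. By Proposition 1, $\mathcal C=\mathcal W+\mathcal T+\mathcal T^\Gamma$ lies in $\mathcal K$.

With $\|\cdot\|_4$ denoting the Schatten 4-norm, put

$$w=\langle\mathcal W,\mathcal T\rangle,\qquad u=\langle\mathcal W+\mathcal T^\Gamma,\mathcal T\rangle,\qquad\zeta=\sum_j\|S_j\|_4^4>0 .$$

Each $\mathcal W_j+[S_j]^\Gamma$ is positive semidefinite by (7). Discarding the cross terms in $u$ therefore gives $u\ge2\zeta$. Hölder's inequality for Schatten norms gives

$$w=\sum_{i,j}\operatorname{tr}(S_i^TG_jS_iH_j)\le\Big(\sum_j\|S_j\|_4^2\Big)^2\le\nu\zeta\le\nu u/2 .$$

Also $\|\mathcal W\|\le\sum_j\|S_j\|^2\le\sqrt\nu$. Hence

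$$\langle\mathcal T,\mathcal C\rangle=1+u,\qquad\|\mathcal C\|^2=\|\mathcal W\|^2+2+2w+2u\le(\nu+2)(1+u).$$

It follows that $\theta(\mathcal T)\ge(1+u)/(\nu+2)>1/(\nu+2)$.

*Part (a), sharpness.* We use the classical anticommuting matrices. Let $A=\operatorname{diag}(1,-1)$, and let $A'$ be the $2\times2$ matrix that swaps coordinates. For $k=2^d$ with $d\ge\nu$, form the Kronecker products

$$O_j=A^{\otimes(j-1)}\otimes A'\otimes I_2^{\otimes(d-j)},\qquad j\le\nu .$$

These $k\times k$ matrices are symmetric, orthogonal and pairwise anticommuting. For a unit vector $b$, the vectors $O_jb$ are therefore orthonormal. By Bessel's inequality, $\sum_j(a^TO_jb)^2\le\|a\|^2\|b\|^2$ for all $a,b$.

Set $\mathcal T=\sum_j[O_j]$ and $\mathcal B=(\nu\mathcal I+\mathcal T+\mathcal T^\Gamma)/(\nu+2)$. Then

$$\langle\mathcal T-\mathcal B,[ab^T]\rangle=\frac\nu{\nu+2}\Big\{\sum_j(a^TO_jb)^2-\|a\|^2\|b\|^2\Big\}\le0 .$$

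Thus $\langle\mathcal T,\mathcal C\rangle\le\|\mathcal B\|\|\mathcal C\|$ for all $\mathcal C\in\mathcal K$. We have

$$\|\mathcal T\|^2=\nu k^2,\qquad\operatorname{tr}\mathcal T=\nu k,\qquad\langle\mathcal T,\mathcal T^\Gamma\rangle=\sum_{i,j}\operatorname{tr}\{(O_iO_j)^2\}=\nu(2-\nu)k .$$

Therefore $\theta(\mathcal T)\le\|\mathcal B\|^2/\|\mathcal T\|^2=(1+2/k)/(\nu+2)$. Let $k\to\infty$.

*Part (b).* Let $S_1,\dots,S_k$ be the slices of $S$ along the third axis. Apply Proposition 1 to each slice and take the direct sum $\mathcal C$ of the resulting tensors. It lies in the voxel cone, and

$$\langle[S],\mathcal C\rangle=\|\mathcal C\|^2\ge\tfrac13\sum_j\|S_j\|^4\ge\frac{\|S\|^4}{3k}.$$

This proves the lower bound.

For the examples, let $Z$ have independent centered entries in $[-1,1]$. Take a $1/6$-net of the unit sphere with at most $13^k$ points. The supremum of $|\langle Z,a\circ b\circ c\rangle|$ over unit vectors is at most twice its maximum over triples from the net. Hoeffding's inequality and a union bound show that it is $O(\sqrt k)$ with probability tending to one. On this event, every $\mathcal C\in\mathcal K$ satisfies

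$$\langle[Z],\mathcal C\rangle\lesssim k\operatorname{tr}\mathcal C\le k^{5/2}\|\mathcal C\|,$$

with an absolute constant. For random signs, $\|[Z]\|=k^3$, so $\theta([Z])=O(1/k)$.

For a region, include each voxel independently with probability $p=k^{-1/4}$. Write its indicator as $S=p\mathbf 1+Z$. With probability tending to one, $\|[S]\|\ge pk^3/2$ and, for all $\mathcal C\in\mathcal K$,

$$\langle[S],\mathcal C\rangle\le2p^2\langle[\mathbf 1],\mathcal C\rangle+2\langle[Z],\mathcal C\rangle\lesssim k^{5/2}\|\mathcal C\|.$$

Hence $\theta([S])=O(k^{-1/2})$.

*Part (c).* Up to scaling, enlargement embeds the pattern isometrically in the arrays that are constant on blocks. Compression to those arrays maps $\mathcal K$ into itself, preserves the inner product with $\mathcal T_L$, and does not increase norms. Thus $\theta(\mathcal T_L)=\theta(\mathcal T)$. The closest point to $\mathcal T$ has some finite rank $R_1$, and its enlargement gives the upper bound on $E_R$.

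Conversely, take $\mathcal C\in\mathcal K_R$ with $\ell(\mathcal C)\le\|\mathcal T_L\|^2$. Then $\|\mathcal C_{\rm off}\|\le2\|\mathcal T_L\|$. Apply Lemma 1 with $m=\lceil\sqrt{RL}\rceil$. In every $a_r$, set to zero the entries indexed by the first coordinates of the deleted sites. This gives a tensor $\mathcal C''\in\mathcal K_R$.

The affected entries carry a fraction $O(m/L)$ of the energy of $\mathcal T_L$, and the diagonal of $\mathcal T_L$ carries a fraction $o(1)$. By Lemma 1, the remaining diagonal of $\mathcal C$ has energy at most $8R\|\mathcal T_L\|^2/m$. Since $R=o(L)$,

$$\{1-\theta(\mathcal T)\}\|\mathcal T_L\|^2\le\|\mathcal T_L-\mathcal C''\|^2\le\ell(\mathcal C)+o(\|\mathcal T_L\|^2),$$

uniformly in $\mathcal C$. ∎

## References

Alon, N., Babai, L., and Itai, A. (1986), "A Fast and Simple Randomized Parallel Algorithm for the Maximal Independent Set Problem," *Journal of Algorithms*, 7, 567–583.

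Deng, Y., Tang, X., and Qu, A. (2021), "Correlation Tensor Decomposition and Its Application in Spatial Imaging Data," *Journal of the American Statistical Association*, DOI: 10.1080/01621459.2021.1938083.

Han, Y., and Zhang, C.-H. (2023), "Tensor Principal Component Analysis in High Dimensional CP Models," *IEEE Transactions on Information Theory*, 69; arXiv:2108.04428.

Kwapień, S., and Pełczyński, A. (1970), "The Main Triangle Projection in Matrix Spaces and Its Applications," *Studia Mathematica*, 34, 43–68.

Ouyang, J., and Yuan, M. (2023), "On the Multiway Principal Component Analysis," arXiv:2302.07216.

Pandey, S. K., Paulsen, V. I., Prakash, J., and Rahaman, M. (2018), "Entanglement Breaking Rank," arXiv:1805.04583.

Pandya, P. (2023), "Minimum Hilbert–Schmidt Distance for Pure States of Schmidt Rank Two," arXiv:2308.06245.

Pisier, G. (1981), "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

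Pittenger, A. O., and Rubin, M. H. (2002), "Convexity and the Separability Problem of Quantum Mechanical Density Matrices," *Linear Algebra and Its Applications*, 346; arXiv:quant-ph/0103038.

Reznick, B. (1992), *Sums of Even Powers of Real Linear Forms*, Memoirs of the American Mathematical Society, No. 463.

Song, D., and Hero, A. O. (2023), "On Separability of Covariance in Multiway Data Analysis," arXiv:2302.02415.

Verstraete, F., Dehaene, J., and De Moor, B. (2002), "On the Geometry of Entangled States," *Journal of Modern Optics*, 49; arXiv:quant-ph/0107155.

Vidal, G., and Tarrach, R. (1999), "Robustness of Entanglement," *Physical Review A*, 59, 141–155.

Welch, L. R. (1974), "Lower Bounds on the Maximum Cross Correlation of Signals," *IEEE Transactions on Information Theory*, 20, 397–399.
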